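# Few-Shot Learning via Learning a Deep Representation, in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for few-shot learning with a shared nonlinear representation usually assume an exact solver for a non-convex training problem. We remove this assumption for random residual networks whose depth may grow *polynomially* with their width. The representation maps $d$ Gaussian inputs to $k$ features through $L$ residual blocks with an activation such as $\tanh$. Each of $T$ diverse source tasks provides $n_1$ noisy scalar labels that depend only on the last layer. Once $n_1T$ exceeds a fixed polynomial in $d$, our algorithm recovers all $kL$ hidden units and learns a target task from $n_2$ samples with excess risk $\tilde O\big(\mathrm{poly}(L)\frac{kd}{n_1T}+\frac{k}{n_2}\big)$. Its running time is polynomial, with an exponent independent of $L$. This holds up to depth $k^{c}$ under the usual $1/\sqrt L$ scaling of the residual branches. A version holds up to depth $c\log k$ for branches of constant strength. The proof shows that one moment tensor displays the units of all layers at once. Its decomposition starts stochastic gradient descent in a region where the whole network is nearly linear in its parameters.

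## 1 Introduction

In few-shot learning by transfer, one fits a feature map on source tasks and then fits only a linear predictor on the target task. Du, Hu, Kakade, Lee and Lei (2021) explained the statistical benefit of this scheme. If the source tasks are diverse, the target risk is of order $\frac{\mathcal C(\Phi)}{n_1T}+\frac{k}{n_2}$, where $\mathcal C(\Phi)$ measures the size of the representation class. All $n_1T$ source examples contribute to learning the representation, and the target pays for $k$ coefficients.

That theorem concerns a global minimizer of the source loss. Its authors closed by asking how far such phenomena extend to deep models, and how optimization can find a good representation. The second question is a serious obstacle, because learning even one hidden layer is cryptographically hard in the worst case (Li et al., 2024). For random networks of constant depth, the approximation scheme of Daniely et al. (2023b) has a running-time exponent that grows with both depth and accuracy. This leads to the question:

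> *Can a representation with many layers be learned in polynomial time, at the pooled statistical rate, from tasks that see only its output?*

We answer it positively for residual networks with Gaussian weights and Gaussian inputs. To our knowledge, this is the first polynomial-time guarantee for learning dense random networks of polynomially growing depth, to arbitrary accuracy, from noisy random examples.

Depth causes two difficulties. The network has $kL$ hidden units but the tasks span only $k$ functions, so the units cannot be read off by combining tasks. Also, learning one layer after another tends to multiply the error at each layer, which is unaffordable at depth $k^c$. Our algorithm treats all layers together.

First, we show that the third Hermite moment of the network is close to a tensor of rank $kL$, with one component for each hidden unit. A spectral method extracts these components. The ratio of a unit's fifth and third moments then reveals its layer.

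Second, we show that this estimate is good enough for projected stochastic gradient descent (SGD) on all layers jointly. This is not a standard local argument: the guarantee on the initial error is $k^{-1/2}$ per unit, up to depth and logarithmic factors, and it does not make the total error small. We prove that errors that are small unit by unit barely interact. We also prove that the loss has curvature in every parameter direction. Together these facts give the fast rate $1/(n_1T)$.

**Organization.** Section 2 discusses related work and Section 3 gives the model. Section 4 states the main theorem, Section 5 gives the algorithm, and Section 6 concludes. The proof is in Appendix A.

## 2 Related Work

The statistical theory of shared representations goes back to Baxter (2000) and Maurer et al. (2016). We use the model and diversity assumptions of Du et al. (2021). Tripuraneni et al. (2020) and Zhang et al. (2024) extend that theory, again for empirical risk minimizers. Efficient methods are known for linear representations (Tripuraneni et al., 2021; Ding et al., 2026), and for two-layer networks that recover a low-dimensional subspace (Damian et al., 2022; Collins et al., 2024).

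On the computational side, fully polynomial algorithms for one hidden layer with positive output weights are recent (Diakonikolas et al., 2026; Zheng, 2026). Daniely et al. (2023a) asked whether random deep networks are efficiently learnable. Their later scheme (2023b) allows any input distribution on the sphere, but is polynomial only at constant depth and constant accuracy. For some non-residual random networks, statistical query lower bounds hold at superlogarithmic depth (Das et al., 2019; Agarwal et al., 2021). Other positive results for deep models use sparse weights (Arora et al., 2014), a hierarchy among labels (Daniely, 2026), a generative grammar (Ren et al., 2026), or chosen queries (Tang et al., 2026).

The closest method is that of Fiedler et al. (2021). They observed that derivatives of a deep network expose "entangled weights" from all layers. They proposed to decompose these derivatives, assign the components to layers, and finish by gradient descent. Their guarantees cover the first step, using queries, and the other two steps are heuristic. Our algorithm follows the same outline, and the vectors $g_i$ below are averaged entangled weights.

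Several other ideas are borrowed. Moment tensors for one hidden layer appear in Janzamin et al. (2015), and Zhong et al. (2017) combine them with local gradient descent. Lifting an overcomplete tensor by contracting it with itself follows Hopkins et al. (2016). The overlap recursion in Lemma A.9 is a residual version of the dual kernel of Daniely et al. (2016).

## 3 Notation and Setup

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $[v_i]$ for the matrix with columns $v_i$. The scalar $\xi$ is standard normal. The Hermite tensor $\mathrm{He}_j$ is normalized by $\mathbb E[g(x)\mathrm{He}_j(x)]=\mathbb E\nabla^jg(x)$. The constants $c,C$, and those hidden in $\lesssim$ and $O(\cdot)$, depend only on the activation and on the constants in our assumptions. Running time counts arithmetic operations, with spectral decompositions treated as exact.

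**Problem Setup.** There are $T$ source tasks with $n_1$ independent examples each, and a target task $T+1$ with $n_2$ examples. Task $t$ generates
$$y=\langle w_t^*,\phi^*(x)\rangle+\sigma\xi,\qquad x\sim\mathcal N(0,I_d),$$
where $\xi$ is independent of $x$ and $\sigma=O(1)$. The learner computes $\hat\phi:\mathbb R^d\to\mathbb R^k$ from the source data. It then fits $\hat w_{T+1}$ by least squares on the target data. Its excess risk is
$$\mathrm{ER}(\hat\phi,\hat w_{T+1})=\tfrac12\,\mathbb E_x\big(\langle\hat w_{T+1},\hat\phi(x)\rangle-\langle w^*_{T+1},\phi^*(x)\rangle\big)^2 .$$

**Data assumption.** The representation is the residual network
$$h_0=Px,\qquad z_l=A_lh_{l-1},\qquad h_l=\alpha h_{l-1}+\beta V_l\,\psi(z_l),\qquad \phi^*=h_L. \tag{1}$$
Here $P\in\mathbb R^{k\times d}$ is any fixed matrix with orthonormal rows. The matrices $A_l,V_l\in\mathbb R^{k\times k}$ have independent $\mathcal N(0,1/k)$ entries, and $\psi$ acts coordinatewise. The numbers $\alpha,\beta>0$ satisfy $\alpha^2+\beta^2\,\mathbb E\psi(\xi)^2=1$, which keeps the features at unit scale. The learner knows $k,L,\beta,\psi$, but not $P$, the weights or the heads $w_t^*$.

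## 4 Deep Residual Representations

Let $\gamma_j=\mathbb E\psi^{(j)}(\xi)$. Let $\mathcal W$ be the determinant of the $3\times3$ matrix with rows $(\psi^{(r+1)},\,r\psi^{(r)},\,\psi^{(r)})$ for $r=2,3,4$. By column operations, $\mathcal W$ is the Wronskian of $\psi'''(t)$, $t\psi'''(t)$ and $\psi''(t)$.

**Assumption 4.1 (activation).** The function $\psi$ is odd and smooth, and it and each of its derivatives are bounded. Moreover $\gamma_3\gamma_5\ne0$, and $\Pr[|\mathcal W(\xi)|\le\epsilon]\le C\epsilon^c$ for all $\epsilon>0$.

This holds for $\tanh$, $\mathrm{erf}$ and $\sin$. In each case $\psi'$ is the Fourier transform of a positive measure not concentrated at zero, so $\gamma_3<0<\gamma_5$. The three functions in the Wronskian are analytic and linearly independent, so $\mathcal W\not\equiv0$. It is, respectively, a polynomial in $\tanh t$, a polynomial times a Gaussian, and $-2\sin t$. Each form gives the small-ball bound.

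The next two assumptions are those of Du et al. (2021). The heads may depend on the network.

**Assumption 4.2 (diverse source tasks).** We have $\|w_t^*\|=O(1)$, and the $k$-th singular value of $[w_1^*,\dots,w_T^*]$ is $\Omega(\sqrt{T/k})$.

**Assumption 4.3 (distribution of target task).** The head $w_{T+1}^*$ is drawn from a distribution $\nu$ with $\|\mathbb E_\nu ww^\top\|=O(1/k)$.

Depth enters our bound through the single parameter
$$\Lambda=\beta^{-1}L\,e^{\beta^2L}\log d .$$

**Theorem 4.1 (main theorem for deep representations).** *Under Assumptions 4.1–4.3, there are constants $\beta_0,c,C>0$ with the following property. Suppose that $\beta\le\beta_0$, $\Lambda\le k^c$, and*
$$n_1\ge C(d+\log T),\qquad n_1T\ge d^{C},\qquad n_2\ge Ce^{C\beta^2L}k .$$
*Then the algorithm of Section 5 runs in time $d^{C}(n_1T+n_2)$. With probability at least $0.9$ over the weights, the samples and the algorithm,*
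$$\mathbb E_{w_{T+1}^*\sim\nu}\big[\mathrm{ER}(\hat\phi,\hat w_{T+1})\big]\lesssim\Lambda^{C}\,\frac{kd}{n_1T}+\frac{\sigma^2k}{n_2}. \tag{2}$$
*On the same event, the $kL$ learned pre-activations satisfy $\mathbb E_x\|\hat z-z\|^2\le\Lambda^Ck^2d/(n_1T)$, up to signs and permutations within blocks.*

The proof is in Appendix A. The network has about $kd+2Lk^2$ parameters, so the first term of (2) is the parameter count divided by $n_1T$, up to a power of $\Lambda$. At constant noise level, (2) is within the same factor of the bound that Du et al. prove for *linear* representations.

**Remark 4.1 (depth).** Take $d$ polynomial in $k$. If $\beta=L^{-1/2}$, then $\Lambda=eL^{3/2}\log d$. The theorem covers every depth from a constant up to $k^{\Omega(1)}$, and requires only $n_2\gtrsim k$. If $\beta$ is a small constant, it covers depth up to a small multiple of $\log k$. At that depth the linear part of $\phi^*$ carries only a $k^{-\Omega(1)}$ fraction of its variance.

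**Remark 4.2 (number of tasks).** One may take $T=k$. The number of recovered units is then $L$ times the number of tasks.

## 5 The Algorithm

We first separate the linear part of each block. Put $\tau(t)=\psi(t)-\gamma_1t$, so that $\mathbb E\tau'(\xi)=0$. Define
$$B_0=I,\qquad B_l=(\alpha I+\beta\gamma_1V_lA_l)B_{l-1},\qquad G_l=A_lB_{l-1}P,\qquad U_l=\beta P^\top B_l^{-1}V_l .$$
Induction in (1) gives $h_l=B_lP\big(x+\sum_{m\le l}U_m\tau(z_m)\big)$.

Let $N=kL$. Stack the blocks into $z\in\mathbb R^N$, $G\in\mathbb R^{N\times d}$ and $U\in\mathbb R^{d\times N}$. Let $H$ be the strictly lower block-triangular part of $GU$. Then
$$z=Gx+H\tau(z),\qquad \phi^*=B_LPF,\qquad F=x+U\tau(z). \tag{3}$$
From now on $l$ indexes blocks and $i,j$ index units. Write $g_i$ for the rows of $G$, $u_i$ for the columns of $U$, and $e_i=g_i/\|g_i\|$.

We train networks of the form (3) with untied weights. Call $\Theta\in\mathbb R^{N\times(d+N)}$ *admissible* if its last $N$ columns form a strictly lower block-triangular matrix. For $\theta=(\Theta,\Omega)$ with $\Theta$ admissible and $\Omega\in\mathbb R^{k\times(d+N)}$, define
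$$s_\Theta=(x,\tau(z_\Theta)),\qquad z_\Theta=\Theta s_\Theta,\qquad f_\theta=\Omega s_\Theta .$$
The constants $C_1,\dots,C_5$ below are chosen sufficiently large, in that order.

**Step 1: pool the tasks.** Let $\hat m_t$ be the average of $yx$ over the first half of task $t$. Form a stream of $\lfloor n_1T/8\rfloor$ examples by repeatedly choosing $t$ uniformly and taking an unused example of that task. Use the first third of the stream to estimate $\mathbb E[ky\,\hat m_tx^\top]$. Let $O'\Sigma O^\top$ be the rank-$k$ truncated SVD of the estimate. Give each remaining example the vector label $Y=ky\,\Sigma^{-1}O'^\top\hat m_t\in\mathbb R^k$.

**Step 2: find the units.** On the second third, compute the averages $\mathcal T_r$ of $(OY)\otimes\mathrm{He}_r(x)$ for $r=3,5$. Form the $d^3\times d^3$ matrix
$$Q_{(a,b,c'),(c,a',b')}=\sum_o(\mathcal T_3)_{oabc}(\mathcal T_3)_{oa'b'c'} .$$
Let $\Pi$ project onto its top $N$ left singular vectors. For $Z\in\mathbb R^{d\times d}$ put $Z^\sharp=\Pi(Z\otimes I\otimes I)\Pi$. Set $m=\lceil C_1\log k\rceil$ and $\kappa=\Lambda^{C_2}$, and repeat the following trial $k^{C_3}$ times.

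- For $r\le m$, draw standard Gaussian $\zeta_r,\zeta_r'\in\mathbb R^d$ and a uniform angle $\varphi_r$. Set $Z_r=\mathcal T_3(\zeta_r,\zeta_r',\cdot,\cdot)$.
- Compute the matrix $\sum_{r\le m}\Pi\cos(\kappa Z_r^\sharp+\varphi_rI)\Pi$.
- If its two largest eigenvalues differ by at least $m/5$, reshape its top eigenvector to size $d\times d^2$ and record the top left singular vector.

Merge recorded vectors whose inner product exceeds $1/2$ in absolute value, keeping one from each group. Call the survivors $\hat e_i$.

**Step 3: assemble the layers.** Set
$$\hat t_i=\mathcal T_3(\cdot,\hat e_i^{\otimes3}),\qquad \hat r_i^2=\frac{\gamma_3}{\gamma_5}\,\frac{\mathcal T_5(\hat t_i,\hat e_i^{\otimes5})}{\|\hat t_i\|^2},\qquad \hat g_i=\hat r_i\hat e_i,\qquad \hat u_i=\frac{\hat t_i}{\gamma_3\hat r_i^3}.$$
Sort the units by decreasing $\hat r_i$ and cut them into $L$ blocks of size $k$. Build $\hat H$ from $\hat G\hat U$ as above, and put $\Theta^0=[\hat G,\hat H]$.

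**Step 4: train all layers.** Let $\mathcal K$ be the convex set of parameters such that $\Theta$ is admissible, every row of $\Theta-\Theta^0$ has norm at most $\Lambda^{C_4}k^{-1/2}$, and $\|\Omega\|\le\Lambda^{C_4}$. On the last third of the stream, run SGD on $\frac12\|f_\theta(x)-Y\|^2$ with projection onto $\mathcal K$. Start at $(\Theta^0,0)$ and use step sizes $\Lambda^{C_5}/n$ for $n=2,3,\dots$. Return the last iterate as $\hat\phi=f_\theta$.

## 6 Conclusion

We have shown that a pooled few-shot rate is attainable in polynomial time for random residual networks of polynomial depth, with supervision only at the output.

The result has limits. We have not optimized the exponents: the depth exponent $c$ is small and the sample threshold $d^C$ is large. The first term of (2) does not shrink with $\sigma$. The inputs are Gaussian, and the activation is smooth and odd, which excludes ReLU. Removing these restrictions is open, as is the question of whether SGD from a random start can replace Steps 2 and 3.

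## A Proof of Theorem 4.1

Claims A.1 and A.2 describe a typical network. Claims A.3 and A.4 analyze the initialization, and Claims A.5–A.7 analyze the loss on $\mathcal K$. Three technical lemmas are proved at the end.

**Conventions.** Put $\mu=k^{-1/2}$, so that $N\mu^2=L$. We write $Z\prec a$ if for every fixed $b$ there is a constant $C$ such that, whenever $\Lambda^C\le k$, we have $|Z|\le\Lambda^Ca$ outside an event of probability $\exp(-\Lambda^b)$. For deterministic $Z$ this means $|Z|\le\Lambda^Ca$. A vector or matrix is $O_\prec(a)$ if its norm $\|\cdot\|$ is $\prec a$.

Only finitely many values of $b$ are used. The constant $c$ of the theorem is chosen last, so that $\Lambda^C\mu$ is small for every $C$ that occurs. Union bounds over $\mathrm{poly}(d)$ events preserve $\prec$. By Markov's inequality, a bound that holds jointly over weights and inputs also holds over the inputs alone, for all but a negligible set of weights.

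We work on the event $\|A_l\|,\|V_l\|\le3$ for all $l$, which fails with probability $e^{-\Omega(k)}$. Each function of $x$ that we bound by $\prec a$ then also has the crude bound $e^{C\Lambda^2}(1+\|x\|)^Ca$, obtained by multiplying norms across blocks. Therefore $\prec$ bounds pass to moments of order up to any fixed power of $\Lambda$.

We often use the Gaussian Poincaré inequality in the form of Pisier (1986). For smooth vector-valued $g$ and $p\ge2$, it states that $\|g-\mathbb Eg\|_{L^p}\le C\sqrt p\,\big\|\|\nabla g\|_F\big\|_{L^p}$. Taking $p$ to be a power of $\Lambda$ gives
$$\|\nabla g\|_F\prec a\quad\Longrightarrow\quad\|g-\mathbb Eg\|\prec a. \tag{P}$$
The functions $h_l$, $z$ and $s=(x,\tau(z))$ are odd in $x$, so they have mean zero.

Finally, define
$$D=\mathrm{diag}(\tau'(z)),\qquad K=(I-HD)^{-1},\qquad S=KH,\qquad K'=(I-DH)^{-1}=I+DS .$$
Then $\nabla z=KG$ and $K=I+SD=I+HDK$. The entry $S_{ij}$ is the derivative of $z_i$ with respect to an additive change in the activation of unit $j$. For a derivative $\partial$ in any input direction,
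$$\partial K=S\,\mathrm{diag}(\psi''(z_j)\partial z_j)\,K,\qquad \partial(DK)=K'\,\mathrm{diag}(\psi''(z_j)\partial z_j)\,K. \tag{4}$$
Let $\lambda=\alpha^2+\beta^2\gamma_1^2=1-\beta^2\,\mathbb E\tau(\xi)^2<1$.

**Claim A.1 (geometry of a random network).** *With probability at least $0.99$ over the weights, the following hold.*

- *(a) $\|B_l^{\pm1}\|$ and $\mathbb E\|\nabla h_l\|^4$ are at most $Ce^{C\beta^2L}$. Also $\|G\|,\|U\|,\|H\|\prec1$.*
- *(b) For unit $i$ in block $l$, $\|g_i\|^2=\lambda^{l-1}+O_\prec(\mu)$ and $1/\|u_i\|\prec1$. For $i\ne j$, both $\langle g_i,g_j\rangle$ and $\langle u_i,u_j\rangle$ are $\prec\mu$.*
- *(c) $\|K\|\prec1$ and $\max_{i,j}|S_{ij}|\prec\mu$.*
- *(d) $\mathbb E\,\eta(z_i)=\mathbb E\,\eta(\xi)+O_\prec(\mu)$ for all $i$, and for each of a constant number of $1$-Lipschitz functions $\eta$ fixed in advance.*
- *(e) $\|\mathbb E[DK]\|\prec\mu$.*
- *(f) The $N\times d^3$ matrix with rows $\mathbb E\nabla^3\tau(z_i)-\gamma_3g_i^{\otimes3}$ is $O_\prec(\mu)$.*

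*Proof.* Let $J_{l'\to l}=\partial h_l/\partial h_{l'}$. Lemma A.8 bounds these Jacobians and the matrices $B_l^{\pm1}$, which gives (a). The $(l,l')$ block of $S$ is $\beta A_lJ_{l'\to l-1}V_{l'}$ for $l>l'$, and $A_l$ is independent of the factors to its right. This gives (c).

Let $a_i$ be the row of $A_l$ for unit $i$. If $j\ne i$ lies in a block $l'\le l$, then $\langle g_i,g_j\rangle=a_i^\top B_{l-1}B_{l'-1}^\top a_j\prec\mu$, because $a_i$ is independent of the other factors. The Hanson–Wright inequality gives $\|g_i\|^2=\|B_{l-1}\|_F^2/k+O_\prec(\mu)$. Lemma A.9 shows that this equals $\lambda^{l-1}+O_\prec(\mu)$.

For a Haar orthogonal matrix $\mathsf O$, the map $(A_l,V_l)\mapsto(\mathsf O^\top A_l,V_l\mathsf O)$ preserves the law of the weights. It fixes every $B_{l'}$ and every $U_{l'}$ with $l'\ne l$, and sends $U_l$ to $U_l\mathsf O$. Concentration on the sphere now gives $\langle u_i,u_j\rangle\prec\mu$. The columns of $V_l$ have norm at least $1/2$, so $\|u_i\|\ge\beta/(2\|B_l\|)$. This proves (b).

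For the remaining parts, condition on the blocks below $l$ and write $h=h_{l-1}$. By (P), $\|\mathbb Ehh^\top\|\prec1$. Together with Lemma A.9 at $\rho=0$, this verifies the hypotheses of Lemma A.10. The rows of $A_l$ are independent copies of $a\sim\mathcal N(0,I/k)$.

The map $a\mapsto\mathbb E_x\eta(\langle a,h\rangle)$ has Lipschitz constant $\prec1$. Its mean is $\mathbb E\eta(\|h\|\xi/\sqrt k)=\mathbb E\eta(\xi)+O_\prec(\mu)$. Gaussian concentration gives (d).

For (e) and (f) we use one observation. Let $r(a)$ be a vector of dimension $\mathrm{poly}(d)$, with Lipschitz constant $\prec1$ on $\|a\|\le2$. Then
$$\mathbb E\|r\|^2\prec k^{-1}\ \text{ and }\ \|\mathbb Err^\top\|\prec k^{-2}\quad\Longrightarrow\quad\big\|[r(a_1),\dots,r(a_k)]\big\|\prec\mu. \tag{5}$$
Indeed, Gaussian concentration gives $\|r(a_i)\|\prec\mu$. After truncation at this level, apply the matrix Chernoff bound (Tropp, 2015). For independent vectors of norm at most $b$ in dimension $n$, it gives $\|\sum r_ir_i^\top\|\lesssim\|\sum\mathbb Er_ir_i^\top\|+b^2(\log n+t)$ with probability $1-e^{-t}$.

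For (e), write $DK=D+DSD$. Part (d) gives $\|\mathbb ED\|\prec\mu$. The rows of $\mathbb E[DSD]$ in block $l$ are
$$r(a)=\mathbb E_x[\tau'(\langle a,h\rangle)W^\top a],$$
where $W(x)$ has blocks $\beta J_{l'\to l-1}V_{l'}\,\mathrm{diag}(\tau'(z_{l'}))$ for $l'<l$. Since $\|W\|\prec1$ and $\|\mathbb Ehh^\top\|\prec1$, the Lipschitz condition holds. Lemma A.10, applied to $w=Wv$ for unit vectors $v$, gives $\|\mathbb Err^\top\|\prec k^{-2}$. Taking the trace gives $\mathbb E\|r\|^2\prec N/k^2\prec1/k$. Now apply (5) to each block.

For (f), take $r(a)=\mathbb E_x\nabla^3\tau(\langle a,h\rangle)-\gamma_3g^{\otimes3}$, where $g=P^\top B_{l-1}^\top a$. The Lipschitz condition follows from the inequality $\|\mathbb E\nabla^3\eta\|_F\le\sqrt6\|\eta\|_{L^2}$, valid for any function $\eta$ of $x$.

Let $Z$ be a symmetric unit tensor and $p(x)=\langle Z,\mathrm{He}_3(x)\rangle$. Integration by parts gives
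$$\langle Z,\mathbb E_x\nabla^3\tau(\langle a,h\rangle)\rangle=\mathbb E_x[\tau'(\langle a,h\rangle)\langle a,w\rangle],\qquad w=\tfrac13(\nabla h)\nabla p .$$
Here $\mathbb E\|w\|^2\prec1$, so this quantity has second moment $\prec k^{-2}$ by Lemma A.10. Wick's formula gives $\mathbb E\langle Z,g^{\otimes3}\rangle^2\le(6+9k)k^{-3}\|B_{l-1}\|^6$. Hence $\|\mathbb Err^\top\|\prec k^{-2}$.

It remains to bound $\mathbb E\|r\|^2$, and for this we average over the lower blocks as well. Put $v=\lambda^{l-1}$ and
$$\chi(x)=\tau(\langle a,h(x)\rangle)-\tfrac{\gamma_3}{6}\big(\langle g,x\rangle^3-3v\langle g,x\rangle\big),$$
so that $r=\mathbb E_x\nabla^3\chi$. For $\rho$-correlated inputs $x,x'$, Mehler's formula gives
$$\mathbb E[\chi(x)\chi(x')]=\sum_n\frac{\rho^n}{n!}\,\mathbb E\|\mathbb E_x\nabla^n\chi\|_F^2 .$$
By Lemma A.9, uniformly in $\rho$, the left side equals
$$\sum_{n\ge3}\frac{\gamma_n^2}{n!}\,q_{l-1}(\rho)^n-\frac{\gamma_3^2}{6}(v\rho)^3+O_\prec(1/k).$$
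Since $q_{l-1}(\rho)=v\rho+O(\rho^3)$, the explicit part has no $\rho^3$ term.

The difference of the two power series has coefficients of total size $\prec1$. Its truncation at degree $n_0=\lceil\log_2k\rceil$ is therefore $\prec1/k$ on $[-\frac12,\frac12]$. By Markov's inequality for polynomials, its cubic coefficient is at most $Cn_0^6$ times this bound. Thus $\mathbb E\|r\|^2\prec1/k$. With probability $0.999$, the conditional means for all $L$ blocks exceed this bound by at most a factor $1000L$. Now (5) proves (f). ∎

We fix weights satisfying Claim A.1. Part (e) gives
$$\mathbb EK=I+O_\prec(\mu),\qquad \mathbb EK'=I+O_\prec(\mu),\qquad \bar J:=\mathbb E\nabla\phi^*=(B_L+O_\prec(\mu))P. \tag{6}$$
Let $\partial_i$ denote differentiation in $x$ along $e_i$. Define
$$X=KG[e_i],\qquad R=U^\top UK' .$$
Thus $X_{ji}=\partial_iz_j$, and $R_{ij}$ is the sensitivity of $\langle u_i,F\rangle$ to the activation of unit $j$. By (4),
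$$\begin{aligned}\partial_i^2\langle u_i,F\rangle&=\textstyle\sum_jR_{ij}\,\psi''(z_j)\,X_{ji}^2,\\ \partial_iX_{ii}&=\textstyle\sum_jS_{ij}\,\psi''(z_j)\,X_{ji}^2,\\ \partial_iR_{ii}&=\textstyle\sum_jR_{ij}\,\psi''(z_j)\,X_{ji}S_{ji}.\end{aligned} \tag{7}$$

**Claim A.2 (units can be probed one at a time).** *The off-diagonal entries of $X$ and $R$ are $\prec\mu$. Also $X_{ii}=\|g_i\|+O_\prec(\mu)$, $R_{ii}=\|u_i\|^2+O_\prec(\mu)$, and*
$$\mathbb E\big[\langle u_i,F\rangle\,\mathrm{He}_5(\langle e_i,x\rangle)\big]=\gamma_5\|u_i\|^2\|g_i\|^5+O_\prec(\mu).$$

*Proof.* By (4),
$$\nabla X_{ji}=\sum_nS_{jn}\psi''(z_n)X_{ni}\nabla z_n,\qquad \nabla R_{ij}=\sum_nR_{in}\psi''(z_n)S_{nj}\nabla z_n .$$
The entries of $S$ are $\prec\mu$, and $X$, $R$, $\nabla z$ have spectral norm $\prec1$. So both gradients are $O_\prec(\mu)$. The entrywise statements follow from (P), (6) and Claim A.1(b).

In the first line of (7), the terms $j\ne i$ sum to $O_\prec(N\mu^3)=O_\prec(\mu)$. After two integrations by parts, the expectation in the claim is therefore
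$$\|u_i\|^2\|g_i\|^2\,\mathbb E[\psi''(z_i)\mathrm{He}_3(\langle e_i,x\rangle)]+O_\prec(\mu).$$
Integrate by parts three more times, each time replacing $\partial_iz_i$ by $\|g_i\|$ at cost $O_\prec(\mu)$. Then apply Claim A.1(d) to a multiple of $\psi^{(5)}$. ∎

**Claim A.3 (pooling the source tasks).** *With probability at least $0.99$, the stream left after Step 1 coincides with an i.i.d. sample satisfying $\mathbb E[Y\mid x]=f(x):=M\phi^*(x)$, where*
$$\|M\|,\|M^{-1}\|\prec1,\qquad OM=P^\top B_L^{-1}+O_\prec(\mu),\qquad \mathbb E[\|Y\|^2\mid x]\prec k^2 .$$

*Proof.* By a Chernoff bound, some task runs out of examples with probability at most $Te^{-cn_1}$. We may therefore analyze a stream with an unlimited supply. Given the $\hat m_t$, it is i.i.d., and
$$\mathbb E[ky\,\hat m_t\mid x]=M_0\phi^*(x),\qquad M_0=\frac kT\sum_t\hat m_tw_t^{*\top}.$$
We have $\mathbb E\hat m_t=\bar J^\top w_t^*$ and $\mathbb E\|\hat m_t-\mathbb E\hat m_t\|^2\prec d/n_1$. By independence, $\mathbb E\|M_0-\mathbb EM_0\|_F^2\prec k^2d/(n_1T)$. Assumption 4.2, (6) and Markov's inequality now show that the smallest singular value of $M_0$ is at least $\Lambda^{-C}$. They also give $\frac1T\sum_t\|\hat m_t\|^2\prec1$.

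Step 1 estimates the rank-$k$ matrix $M_0\bar J$. Since $n_1T\ge d^C$, the error is at most $\mu$ by Chebyshev's inequality. Hence $\|\Sigma^{-1}\|\prec1$, and $M=\Sigma^{-1}O'^\top M_0$ satisfies $M\bar J=O^\top+O_\prec(\mu)$. The rows of $M\bar J$ lie in the row space of $P$, so $OO^\top=P^\top P+O_\prec(\mu)$. Multiplying by $O$ on the left and by $\bar J^\dagger$ on the right gives the formula for $OM$. The other bounds follow. ∎

By (3), $f=f_{\theta^*}$ with $\Theta^*=[G,H]$ and $\Omega^*=MB_LP[I,U]$. Permuting units within a block leaves $f$ unchanged, as does replacing $(g_i,u_i)$ by $(-g_i,-u_i)$. We choose the labeling and signs that match the algorithm's output.

**Claim A.4 (guarantee on the initialization).** *With probability at least $0.99$, Steps 2 and 3 find all $N$ units, place each in its correct block, and give $\theta^*\in\mathcal K$.*

*Proof.* By Chebyshev's inequality, we may assume that $\mathcal T_3$ and $\mathcal T_5$ are within $\mu$ of their means in Frobenius norm. Put $t_i=\gamma_3\|g_i\|^3u_i$ and $q_i=e_i^{\otimes3}$. Claim A.1(a,b) and Gershgorin's theorem give
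$$\|[e_i]\|\prec1,\qquad \|[e_i\otimes e_i]\|\prec1,\qquad [q_i]^\top[q_i]=I+O_\prec(\mu).$$
So there are orthonormal vectors $\bar q_i$ with $[\bar q_i]=[q_i]+O_\prec(\mu)$.

View $\mathcal T_3$ as a $d\times d^3$ matrix. Since $Of=(P^\top P+O_\prec(\mu))F$, Claim A.1(f) gives
$$\mathcal T_3=\sum_it_iq_i^\top+\Xi,\qquad\|\Xi\|\prec\mu,\qquad\|\Xi\|_F\prec1. \tag{8}$$
The last bound holds because $\Xi$ has rank at most $2k$ apart from the sampling error.

*1. The subspace.* The matrix $Q$ is bilinear in two copies of (8). The two main terms contribute
$$\sum_{i,j}\langle t_i,t_j\rangle\,(e_i\otimes e_i\otimes e_j)(e_i\otimes e_j\otimes e_j)^\top .$$
The part with $i\ne j$ has norm at most $\|[e_i\otimes e_i]\|^2\|[e_i]\|^2\max_{i\ne j}|\langle t_i,t_j\rangle|\prec\mu$.

One mixed term is $\sum_i\big((e_i\otimes e_i)e_i^\top\big)\otimes\Xi_i$, where $\Xi_i$ is a reshaping of $\Xi^\top t_i$. Factoring it through the block-diagonal matrix with blocks $\Xi_i$ bounds its norm by $\|[e_i\otimes e_i]\|\,\|[e_i]\|\max_i\|\Xi_i\|\prec\mu$. The other mixed term is bounded in the same way. The last term is a rearrangement of $\Xi^\top\Xi$, so its Frobenius norm is at most $\|\Xi\|\|\Xi\|_F\prec\mu$.

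Thus $Q=\sum_i\|t_i\|^2\bar q_i\bar q_i^\top+O_\prec(\mu)$. Since $1/\|t_i\|\prec1$, perturbation of singular subspaces gives $\Pi=\sum_i\bar q_i\bar q_i^\top+O_\prec(\mu)$.

*2. Every recorded vector is correct.* Let $Z=\mathcal T_3(\zeta,\zeta',\cdot,\cdot)$. Its main part is $\sum_i\langle\zeta,t_i\rangle\langle\zeta',e_i\rangle e_ie_i^\top$, and the rest has Frobenius norm $\prec\|\Xi\|_F$. So $\|Z\|\prec1$. We have
$$q_i^\top(Z\otimes I\otimes I)q_j=(e_i^\top Ze_j)\langle e_i,e_j\rangle^2 .$$
The entries with $i\ne j$ have total Frobenius norm $\prec\mu^2\sqrt N\prec\mu$. Therefore $Z^\sharp=\sum_i(e_i^\top Ze_i)\bar q_i\bar q_i^\top+O_\prec(\mu)$. The cosine is $1$-Lipschitz on symmetric matrices in spectral norm, so the matrix in each trial equals
$$\sum_i\Big(\sum_{r\le m}\cos(\kappa\,e_i^\top Z_re_i+\varphi_r)\Big)\bar q_i\bar q_i^\top+O_\prec(\mu). \tag{9}$$
If the gap test passes, its top eigenvector is $\pm q_i+O_\prec(\mu)$ for some $i$. The recorded vector is then $\pm e_i+O_\prec(\mu)$.

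*3. Every unit is recorded.* Fix $i$. For $j\ne i$,
$$e_i^\top Ze_i-e_j^\top Ze_j=\zeta^\top E\zeta',\qquad E=\mathcal T_3(\cdot,\cdot,e_i,e_i)-\mathcal T_3(\cdot,\cdot,e_j,e_j).$$
By (8), $Ee_i=t_i+O_\prec(\mu)$. For large $C_2$, it follows that $\kappa\|E\zeta'\|\ge10$ with probability $0.99$. Given $\zeta'$, the phase $\kappa\zeta^\top E\zeta'$ is Gaussian with that standard deviation. It is therefore at distance at least $\pi/2$ from $2\pi\mathbb Z$ with probability at least $0.45$.

For large $C_1$, with probability at least $1/2$, this happens for at least $m/3$ indices $r$, for every $j\ne i$. Independently, with probability $(0.1/\pi)^m=k^{-O(1)}$, all $m$ angles of unit $i$ in (9) are within $0.1$ of $2\pi\mathbb Z$. Its coefficient is then at least $0.99m$, while every other coefficient is at most $0.7m$. So the trial records unit $i$. For large $C_3$, all units are recorded.

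*4. Weights and blocks.* We now have $\hat e_i=e_i+O_\prec(\mu)$. The matrix $(\langle e_j,\hat e_i\rangle^3)_{j,i}$ has diagonal entries $1+O_\prec(\mu)$ and other entries $\prec\mu^3$, so it is $I+O_\prec(\mu)$. Similarly $\|[\hat e_i^{\otimes3}]\|\prec1$. By (8), $[\hat t_i]=[t_i]+O_\prec(\mu)$ in spectral norm.

By (P), $\|\langle v,F\rangle\|_{L^2}\prec\|v\|$ for every $v$, so the multilinear form $\mathcal T_5$ has norm $\prec1$. Claim A.2 then gives
$$\mathcal T_5(\hat t_i,\hat e_i^{\otimes5})=\frac{\gamma_5}{\gamma_3}\|t_i\|^2\|g_i\|^2+O_\prec(\mu).$$
Hence $\hat r_i=\|g_i\|+O_\prec(\mu)$. The numbers $\lambda^{l-1}$ are separated by at least $(1-\lambda)\lambda^L\ge\Lambda^{-C}$. By Claim A.1(b), sorting recovers the blocks exactly.

It follows that $\hat g_i=g_i+O_\prec(\mu)$ for each $i$, and that $\|\hat U-U\|\prec\mu$. Each row of $\hat G\hat U-GU$ is therefore $O_\prec(\mu)$, and so is each row of $\Theta^0-\Theta^*$. Also $\|\Omega^*\|\prec1$. Thus $\theta^*\in\mathcal K$ for large $C_4$. ∎

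We turn to the loss. A dot denotes the derivative at $\theta^*$ in a fixed direction $(\Delta,\Delta')$, where $\Delta$ is admissible. A subscript $\tau$ selects the last $N$ columns of a matrix. Differentiating the network equations gives
$$\dot z=K\Delta s,\qquad \dot f=\Delta's+\Omega^*_\tau D\dot z. \tag{10}$$

**Claim A.5 (perturbations spread out).** *Let $\Delta_i$ be row $i$ of $\Delta$. Put $\omega_i=\|\Delta_i\|+\mu\|\Delta\|_F$ and $\omega=\max_i\omega_i$. For any fixed matrix $Z$ of suitable size,*
$$\|Zs\|\prec\|Z\|_F,\qquad |\dot z_i|\prec\omega_i,\qquad \|ZDK\Delta\|_F+\|ZD\dot z\|\prec\omega\|Z\|_F .$$

*Proof.* The first bound follows from (P), since $s$ is odd and $\|\nabla s\|\prec1$. In particular $\|\dot z\|\prec\|\Delta\|_F$. We apply (P) four more times, using (4) for the derivatives.

- Row $i$ of $K\Delta$ has mean $O_\prec(\omega_i)$ by (6). Its Jacobian is $(K\Delta)^\top\mathrm{diag}(S_{ij}\psi''(z_j))\nabla z$, of Frobenius norm $\prec\mu\|\Delta\|_F$. So $\|(K\Delta)_i\|\prec\omega_i$.
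- The function $\dot z_i$ is odd. Its gradient is $\dot z^\top\mathrm{diag}(S_{ij}\psi''(z_j))\nabla z+(K\Delta)_i\nabla s=O_\prec(\omega_i)$.
- The mean of $ZDK\Delta$ has Frobenius norm $\prec\mu\|Z\|_F\|\Delta\|_F$ by Claim A.1(e). Its derivative is the tensor $\sum_j\psi''(z_j)\,(ZK')_{\cdot j}\otimes(K\Delta)_j\otimes\nabla z_j$. This has Frobenius norm at most $C\|\nabla z\|\,\|ZK'\|_F\max_j\|(K\Delta)_j\|\prec\omega\|Z\|_F$.
- The function $ZD\dot z$ is odd. Its Jacobian is $ZK'\mathrm{diag}(\psi''(z_j)\dot z_j)\nabla z+ZDK\Delta\nabla s$, of Frobenius norm $\prec\omega\|Z\|_F$. ∎

**Claim A.6 (near-linearity on $\mathcal K$).** *Fix $\theta=\theta^*+(\Delta,\Delta')\in\mathcal K$, and put $\delta=\|\theta-\theta^*\|_F$. Then*
$$f_\theta-f=\dot f+O_\prec(\mu\delta),\qquad (\nabla_\theta f_\theta)(\theta-\theta^*)=\dot f+O_\prec(\mu\delta).$$
*Moreover $\|z_\Theta-z\|\prec\delta$, $\|f_\theta\|\prec\sqrt k$ and $\|\nabla_\theta f_\theta\|\prec\sqrt d$. The constants are uniform in $\theta$.*

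*Proof.* The rows of $\Delta$ are $O_\prec(\mu)$, so $\|\Delta\|_F\prec1$ and $\omega\prec\mu$. Put $\tilde H=H+\Delta_\tau$ and $E=K\Delta_\tau D$. We only know that $\|E\|\prec1$, but Claim A.5 gives
$$\|E^2\|=\|K(\Delta_\tau DK\Delta_\tau)D\|\prec\mu .$$
Therefore $\tilde K:=(I-\tilde HD)^{-1}=(I-E^2)^{-1}(I+E)K$ has norm $\prec1$.

Let $v=z_\Theta-z$, and write $\tau(z_\Theta)-\tau(z)=Dv+q$ with $|q_j|\le Cv_j^2$. The network equations give
$$(I-\tilde HD)v=\Delta s+\tilde Hq,\qquad (I-\tilde HD)\dot z=\Delta s-\Delta_\tau D\dot z .$$
Hence $v-\dot z=\tilde K\Delta_\tau D\dot z+\tilde K\tilde Hq$. By Claim A.5, both $\|\Delta_\tau D\dot z\|$ and $\|\dot z\|_\infty\|\dot z\|$ are $\prec\mu\|\Delta\|_F$.

Let $b_l$ be the norm of $v-\dot z$ on the first $l$ blocks. Since $\tilde K\tilde H$ is strictly lower block-triangular,
$$b_0=0,\qquad b_l\le\Lambda^C\big(\mu\|\Delta\|_F+b_{l-1}^2\big).$$
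Induction gives $b_l\le2\Lambda^C\mu\|\Delta\|_F$ for all $l$. Consequently $\|v\|\prec\delta$, $\|v\|_\infty\prec\mu$, and
$$s_\Theta-s=(0,D\dot z)+O_\prec(\mu\|\Delta\|_F).$$
By Claim A.5 again, $\|Z(s_\Theta-s)\|\prec\mu\|Z\|_F$ for any fixed $Z$. The first assertion now follows from $f_\theta-f=\Delta's_\Theta+\Omega^*(s_\Theta-s)$. We also get $\|f_\theta\|\prec\|\Omega\|_F\prec\sqrt k$.

Let $D_\Theta$ and $K_\Theta$ be the analogues of $D$ and $K$ at $\Theta$. Since $\|v\|_\infty\prec\mu$, we have $D_\Theta=D+O_\prec(\mu)$ and $K_\Theta=\tilde K+O_\prec(\mu)$. Thus
$$K_\Theta\Delta s_\Theta=\tilde K\Delta s+O_\prec(\mu\delta)=\dot z+O_\prec(\mu\delta).$$
The derivative of $f_\theta$ in direction $(\Delta,\Delta')$ is $\Delta's_\Theta+\Omega_\tau D_\Theta K_\Theta\Delta s_\Theta$. Using $\|\Delta'_\tau D\dot z\|\prec\mu\delta$ gives the second assertion. The same formula, in an arbitrary direction, gives $\|\nabla_\theta f_\theta\|\prec\|s_\Theta\|\prec\sqrt d$. ∎

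**Claim A.7 (curvature in every direction).** *For every direction with $\Delta$ admissible,*
$$\|\dot f\|_{L^2}\ge\Lambda^{-C}\|(\Delta,\Delta')\|_F .$$

*Proof.* Normalize $\|(\Delta,\Delta')\|_F=1$ and put $\epsilon_0=\|\dot f\|_{L^2}+\mu$. We may assume $\epsilon_0\le1$. For a family $b=(b_i)_{i\le N}$ of functions of $x$, write $|b|_2^2=\sum_i\mathbb Eb_i^2$. Write $b_i\approx b_i'$ if $|b-b'|_2\prec\mu$.

*1. Isolating each unit.* Let $p_i=(MB_L)^{-\top}Pu_i$. Then $\|[p_i]\|\prec1$ and $\langle p_i,f\rangle=\langle u_i,F\rangle$. Keeping $p_i$ and $e_i$ fixed, extend $X$, $S$ and $R=[p_i]^\top\Omega_\tau K'$ to all parameter values. The identities (7) remain valid with $\langle p_i,f_\theta\rangle$ on the left, so we may differentiate them in $\theta$.

We have $\dot K=K(\Delta_\tau D+H\dot D)K$ and $\|\dot D\|_F\lesssim\|\dot z\|\prec1$. So $\dot X$, $\dot S$, $\dot R$ and $\nabla\dot f$ all have Frobenius norm $\prec1$.

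Each term of (7) with $j\ne i$ contains three matrix entries that are $\prec\mu$. If the derivative falls on one of them, Cauchy–Schwarz bounds the sum over $j$ by $O_\prec(\mu^2\sqrt N)$ times the norm of row or column $i$ of the differentiated matrix. If it falls on $z_j$, the sum is $\prec\mu^3\sqrt N\|\dot z\|$. In both cases the resulting family is $\approx0$.

Since $S_{ii}=0$ identically, this gives
$$\partial_i\dot X_{ii}\approx0,\qquad\partial_i\dot R_{ii}\approx0. \tag{11}$$
It also shows that only the term $j=i$ matters in the first line of (7). Define $b_i^0=\langle p_i,\dot f\rangle$, $b_i^1=\partial_ib_i^0$, and for $2\le r\le5$,
$$b_i^r=\psi^{(r+1)}(z_i)\,\dot z_i+\psi^{(r)}(z_i)\Big(r\,\frac{\dot X_{ii}}{\|g_i\|}+\frac{\dot R_{ii}}{\|u_i\|^2}\Big).$$
All these families have $|b^r|_2\prec1$. We claim that
$$\partial_ib_i^r\approx c_i^r\,b_i^{r+1}\qquad(0\le r\le4), \tag{12}$$
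where $c_i^0=1$, $c_i^1=\|u_i\|^2\|g_i\|^2$, and $c_i^r=\|g_i\|$ for $r\ge2$. For $r=1$, differentiate the term $R_{ii}\psi''(z_i)X_{ii}^2$ and use Claim A.2. For $r\ge2$, use (11) together with $\partial_i\dot z_i=\dot X_{ii}$ and $\partial_iz_i=\|g_i\|+O_\prec(\mu)$. Every $c_i^r$ lies between $\Lambda^{-C}$ and $\Lambda^C$.

*2. Bounding $\dot z$.* The adjoint $\partial_i^*$ in Gaussian $L^2$ satisfies $\mathbb E(\partial_i^*b)^2=\mathbb Eb^2+\mathbb E(\partial_ib)^2$. For $r\le3$, multiply (12) by $b_i^{r+1}$, integrate by parts and sum over $i$. This gives
$$|b^{r+1}|_2^2\prec|b^r|_2+\mu .$$
Since $|b^0|_2\prec\epsilon_0$, we obtain $|b^r|_2\prec\epsilon_0^{1/16}$ for $r\le4$.

The definitions of $b^2_i,b^3_i,b^4_i$ form a linear system with bounded coefficients and determinant $\mathcal W(z_i)$. By Cramer's rule,
$$|\mathcal W(z_i)\,\dot z_i|\lesssim|b_i^2|+|b_i^3|+|b_i^4| .$$
Fix a threshold $\epsilon$. Assumption 4.1 and Claim A.1(d), applied to a multiple of $(2\epsilon-|\mathcal W|)_+$, give $\Pr[|\mathcal W(z_i)|\le\epsilon]\prec\epsilon^c+\mu/\epsilon$. Claim A.5 gives $\sum_i\|\dot z_i\|_{L^4}^2\prec\sum_i\omega_i^2\prec1$. Splitting according to whether $|\mathcal W(z_i)|>\epsilon$ yields
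$$\mathbb E\|\dot z\|^2\prec\epsilon^{-2}\epsilon_0^{1/8}+(\epsilon^c+\mu/\epsilon)^{1/2}. \tag{13}$$

*3. Returning to the parameters.* We first show that $\mathbb Ess^\top\succeq\Lambda^{-C}I$. Let $\eta=\langle v_0,x\rangle+\langle v,\tau(z)\rangle$. By Claim A.1(f) and the near-orthogonality of the $g_i^{\otimes3}$,
$$\|v\|\prec\|\mathbb E\nabla^3\eta\|_F\le\sqrt6\,\|\eta\|_{L^2}.$$
Then also $\|v_0\|\le\|\eta\|_{L^2}+\|\langle v,\tau(z)\rangle\|_{L^2}\prec\|\eta\|_{L^2}$, as required.

By (10), $\Delta s=(I-HD)\dot z$ and $\Delta's=\dot f-\Omega_\tau^*D\dot z$. Combining this with (13),
$$1\prec\mathbb E\|\Delta s\|^2+\mathbb E\|\Delta's\|^2\prec\epsilon^{-2}\epsilon_0^{1/8}+(\epsilon^c+\mu/\epsilon)^{1/2}.$$
The hidden factor does not depend on $\epsilon$. Choose $\epsilon=\Lambda^{-C'}$ with $C'$ large enough that the last term contributes at most $1/2$. Then $\epsilon_0\ge\Lambda^{-C''}$. Since $\mu$ is much smaller than this, the claim follows. ∎

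*Proof of Theorem 4.1.* Condition on the events in Claims A.1, A.3 and A.4. The population loss in Step 4 is $\mathcal L(\theta)=\frac12\mathbb E\|f_\theta-f\|^2$ plus a constant. By (10) and Claim A.5, $\|\dot f\|_{L^2}\prec\|\theta-\theta^*\|_F$. Claims A.6 and A.7 therefore give, for all $\theta\in\mathcal K$,
$$\langle\nabla\mathcal L(\theta),\theta-\theta^*\rangle\ge\|\dot f\|_{L^2}^2-\Lambda^C\mu\|\theta-\theta^*\|_F^2\ge\Lambda^{-C_5}\|\theta-\theta^*\|_F^2 .$$
By Claims A.3 and A.6, the stochastic gradient has second moment $\prec dk^2$.

Projection onto $\mathcal K$ does not increase the distance to $\theta^*$. So $\delta_n=\mathbb E\|\theta_n-\theta^*\|_F^2$ satisfies
$$\delta_{n+1}\le\Big(1-\frac2n\Big)\delta_n+\frac{\Lambda^Cdk^2}{n^2}\qquad(n\ge2).$$
Induction gives $\delta_{n+1}\le\Lambda^Cdk^2/n$. By Markov's inequality and Claim A.6, with probability $0.99$,
$$\mathbb E_x\|\hat z-z\|^2+\mathbb E_x\|\hat\phi-M\phi^*\|^2\le\Lambda^C\frac{dk^2}{n_1T}. \tag{14}$$

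We now treat the target task. Let $\Gamma=\mathbb E\phi^*\phi^{*\top}$, and note that $\Gamma\succeq\bar J\bar J^\top$. By (6), Claim A.1(a) and Pisier's inequality, the eigenvalues of $\Gamma^{\pm1}$ are at most $Ce^{C\beta^2L}$. The same bound holds for
$$\mathsf h=\sup_v\|\langle v,\phi^*\rangle\|_{L^4}^2\big/\|\langle v,\phi^*\rangle\|_{L^2}^2 .$$
Oliveira (2016) shows that, with probability $1-\eta$, the empirical second moment of $n_2$ samples is at least $\big(1-C\mathsf h\sqrt{(k+\log(2/\eta))/n_2}\big)\Gamma$. Our condition on $n_2$ makes it at least $\Gamma/2$ with probability $0.99$.

Least squares predictions are invariant under invertible linear maps of the features. We may therefore work with
$$\phi=\Gamma^{-1/2}\phi^*,\qquad \tilde\phi=\Gamma^{-1/2}M^{-1}\hat\phi,\qquad w=\Gamma^{1/2}w_{T+1}^* .$$
By (14), $\varepsilon^2:=\mathbb E\|\tilde\phi-\phi\|^2\prec dk^2/(n_1T)$, which is small because $n_1T\ge d^C$. Also $\|\mathbb E_\nu ww^\top\|\prec1/k$.

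Let $\Phi$ and $\tilde\Phi$ be the two target design matrices. With probability $0.99$, $\|\tilde\Phi-\Phi\|_F^2\le100n_2\varepsilon^2$, and then $\tilde\Phi^\top\tilde\Phi\succeq n_2I/4$. The fitted head satisfies
$$\hat w-w=\tilde\Phi^\dagger(\Phi-\tilde\Phi)w+\tilde\Phi^\dagger\boldsymbol\xi,\qquad\boldsymbol\xi\sim\mathcal N(0,\sigma^2I).$$
With probability $0.99$, the last term has squared norm $\lesssim\sigma^2k/n_2$. Since $\|\mathbb E\tilde\phi\tilde\phi^\top\|\le2$,
$$\mathrm{ER}\lesssim\frac{\sigma^2k}{n_2}+\frac{\|(\Phi-\tilde\Phi)w\|^2}{n_2}+\mathbb E_x\langle w,\tilde\phi-\phi\rangle^2 .$$
Averaging over $\nu$ bounds the last two terms by $\Lambda^C\varepsilon^2/k$. This proves (2), and the failure probabilities sum to less than $0.1$.

Finally, every matrix in the algorithm has size $\mathrm{poly}(d)$, there are $\mathrm{poly}(k)$ trials, and each example is used once. This gives the stated running time. ∎

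### A.1 Technical Lemmas

**Lemma A.8 (products across blocks).** *With probability $1-e^{-\Omega(k)}$ over the weights and $x$, all the matrices $J_{l'\to l}$, $B_l$ and $B_l^{-1}$ have norm at most $Ce^{C\beta^2L}$.*

*Proof.* Suppose $\|A_l\|,\|V_l\|\le3$ for all $l$. Each matrix in the statement is then a product of at most $L$ factors
$$Z=I+\beta VE+\beta^2E',\qquad\|E\|,\|E'\|\le C .$$
Here $V$ is one of the $V_l$, and it is independent of $E$ and of the factors to its right. For $J$, take $E=\mathrm{diag}(\psi'(z_l))A_l$. For $B_l$, take $E=\gamma_1A_l$. For $B_l^{-1}$, take $E=-\gamma_1A_l$ and use a Neumann series. Setting $E$ or $E'$ to zero whenever its norm exceeds $C$ lets us drop the restriction on the weights.

Let $v$ be a unit vector determined by the earlier factors. Given $v$ and $E$, the vector $\zeta=VEv$ is $\mathcal N(0,b^2I/k)$ with $b\le C$. Using $\sqrt t\le(1+t)/2$,
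$$\|Zv\|\le1+\beta\langle v,\zeta\rangle+\tfrac12\beta^2\|\zeta\|^2+C\beta^2\le\exp\big(\beta\langle v,\zeta\rangle+\tfrac12\beta^2\|\zeta\|^2+C\beta^2\big).$$
For $\beta\le\beta_0$, a Gaussian integral gives $\mathbb E\|Zv\|^k\le e^{Ck\beta^2}$. Iterate this bound and use a $\frac12$-net of the sphere of size $5^k$. The norm of the product then has $k$-th moment at most $(10e^{C\beta^2L})^k$. Markov's inequality and a union bound finish the proof. ∎

**Lemma A.9 (overlaps at two inputs).** *Let $x,x'$ be $\rho$-correlated standard Gaussian vectors. Let $\mathcal G_l$ be $1/k$ times the Gram matrix of $h_l(x)$, $h_l(x')$, $B_lPx$ and $B_lPx'$. Define*
$$\bar{\mathcal G}_l=\begin{pmatrix}1&q_l&\lambda^l&\lambda^l\rho\\q_l&1&\lambda^l\rho&\lambda^l\\\lambda^l&\lambda^l\rho&\lambda^l&\lambda^l\rho\\\lambda^l\rho&\lambda^l&\lambda^l\rho&\lambda^l\end{pmatrix},\qquad q_0=\rho,\qquad q_l=\alpha^2q_{l-1}+\beta^2\sum_n\frac{\gamma_n^2}{n!}q_{l-1}^n .$$
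*Then $q_l(\rho)=\lambda^l\rho+O(\rho^3)$ is a power series with nonnegative coefficients summing to one. Uniformly in $\rho\in[-1,1]$, we have $\mathcal G_l-\bar{\mathcal G}_l=O_\prec(\mu)$.*

*Moreover, let $\mathcal E(\mathcal G)$ be the expectation under $\mathcal N(0,\mathcal G)$ of a function whose derivatives up to order four have a fixed polynomial bound. Then, averaging over weights and inputs,*
$$\mathbb E\,\mathcal E(\mathcal G_l)=\mathcal E(\bar{\mathcal G}_l)+O_\prec(1/k).$$

*Proof.* The statement about $q_l$ follows from its recursion. Each of the four vectors is updated by $v\mapsto\alpha v+\beta V_l\psi_a(A_lv)$, where $\psi_a$ is either $\psi$ or $t\mapsto\gamma_1t$. The conditional mean of $\mathcal G_l$ is therefore $\Psi(\mathcal G_{l-1})$, where
$$\Psi(\mathcal G)_{ab}=\alpha^2\mathcal G_{ab}+\beta^2\,\mathbb E_{\zeta\sim\mathcal N(0,\mathcal G)}[\psi_a(\zeta_a)\psi_b(\zeta_b)].$$
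Mehler's formula and integration by parts give $\bar{\mathcal G}_l=\Psi(\bar{\mathcal G}_{l-1})$.

Differentiating a Gaussian expectation in its covariance puts two derivatives on the integrand. Hence, on positive semidefinite matrices with entries at most $2$, the map $\Psi$ has derivative at most $1+C\beta^2$ in the entrywise maximum norm. Its second derivative is bounded there, as are the first two derivatives of $\mathcal E$.

While $\mathcal G_{l-1}$ stays in this set, the Bernstein and Hanson–Wright inequalities give $\mathcal G_l-\Psi(\mathcal G_{l-1})=O_\prec(\mu)$. Also $\mathcal G_0-\bar{\mathcal G}_0=O_\prec(\mu)$. These errors accumulate by a factor at most $(L+1)e^{C\beta^2L}\prec1$, which proves the first estimate.

For the second, note that $\mathbb E\mathcal G_0=\bar{\mathcal G}_0$. Fixed moments of $\mathcal G_l$ are at most $e^{CL}$, so the exceptional event contributes negligibly. Taylor expansion gives
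$$\|\mathbb E\mathcal G_l-\bar{\mathcal G}_l\|_{\max}\le(1+C\beta^2)\|\mathbb E\mathcal G_{l-1}-\b\mathcal{G}_{l-1}^{\circ}\|_{\max}+\Lambda^C/k,$$
where $\b\mathcal{G}_{l-1}^{\circ}$ stands for $\bar{\mathcal G}_{l-1}$. Thus $\mathbb E\mathcal G_l-\bar{\mathcal G}_l=O_\prec(1/k)$. A Taylor expansion of $\mathcal E$ completes the proof. ∎

**Lemma A.10 (averaging over one row).** *Let $h:\mathbb R^d\to\mathbb R^k$ satisfy $\|h(x)\|/\sqrt k=1+O_\prec(\mu)$ and $\|\mathbb Ehh^\top\|\prec1$. Suppose also that $\langle h(x),h(x')\rangle\prec\sqrt k$ for independent $x,x'$. Then for $a\sim\mathcal N(0,I/k)$ and every square-integrable $w:\mathbb R^d\to\mathbb R^k$,*
$$\mathbb E_a\Big(\mathbb E_x\big[\tau'(\langle a,h\rangle)\langle a,w\rangle\big]\Big)^2\prec k^{-2}\,\mathbb E\|w\|^2 .$$

*Proof.* Assume $\mathbb E\|w\|^2=1$. Write $a=\zeta/\sqrt k$, $b=\|h\|/\sqrt k$ and $v=h/\|h\|$. Decompose $w=w_\parallel v+w_\perp$ with $w_\perp\perp v$. Put $\rho=\langle v(x),v(x')\rangle$, so that $\rho\prec\mu$. It suffices to show that each of
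$$I_1=\mathbb E_x\big[w_\parallel\,\langle\zeta,v\rangle\,\tau'(b\langle\zeta,v\rangle)\big],\qquad I_2=\mathbb E_x\big[\langle\zeta,w_\perp\rangle\,\tau'(b\langle\zeta,v\rangle)\big]$$
has second moment $\prec\mu^2$. We expand both in orthonormal Hermite polynomials in $\zeta$.

The function $t\mapsto t\tau'(bt)$ is odd and has bounded Gaussian $L^2$ norm. The degree-one part of $I_1$ therefore has second moment $\lesssim\|\mathbb Evv^\top\|\prec\mu^2$. The degrees three and higher contribute at most $C\,\mathbb E\big[|w_\parallel(x)w_\parallel(x')|\,|\rho|^3\big]\prec\mu^3$.

Let $c_n(x)$ be the Hermite coefficients of the even function $t\mapsto\tau'(bt)$. Then $c_1=0$ and $\sum_n(n+1)c_n^2\lesssim1+b^2$. Since $\mathbb E\tau'(\xi)=0$, we also have $|c_0|\lesssim|b-1|$.

Because $w_\perp\perp v$, the $n$-th term of $I_2$ is a pure Hermite polynomial of degree $n+1$. Its coefficient tensor is proportional to the symmetrization of $\mathbb E_x[c_nv^{\otimes n}\otimes w_\perp]$. Symmetrization is a contraction, so
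$$\mathbb EI_2^2\le\sum_n(n+1)\,\mathbb E\big[c_n(x)c_n(x')\,\rho^n\,\langle w_\perp(x),w_\perp(x')\rangle\big].$$
The term $n=0$ is at most $\mathbb Ec_0^2\prec\mu^2$. Each remaining term contains a factor $\rho^2$, and Cauchy–Schwarz bounds their sum by $O_\prec(\mu^2)$. ∎
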